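# A SELF-CONTAINED PROOF OF THE ATF-kNN RISK CERTIFICATE VIA RANK-ONE UPDATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A frozen mixture-of-experts predictor can be corrected from a few labels by weighted ridge regression on its routed readouts. Anonymous (2027) prove a finite-sample risk certificate for this correction. Their proof invokes the matrix Bernstein inequality, whose standard derivation rests on Lieb's concavity theorem. We prove the full certificate without importing any matrix concentration theorem or trace inequality. Each observation changes the Gram matrix by a rank-one matrix. Along such a change, Hölder's inequality bounds the second derivative of the trace exponential by a multiple of the first, and integrating this bound gives covariance stability. One scalar Chernoff bound and the normal equation finish the proof. The assumptions are unchanged, the constants are explicit, and either of the two original sample-size conditions suffices alone.

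## 1 INTRODUCTION

A pretrained mixture-of-experts (MoE) model can be accurate in some routing regions and biased in others. The ATF-kNN method of Anonymous (2027), which we call the source paper, learns an affine recalibration of each expert from observed and imputed residuals. Its main guarantee is the finite-sample correction certificate, stated as Theorem 2 there and made explicit in Appendix A.5 there. It says that the fitted correction is nearly as accurate as the best correction in the span of the readout features.

The difficult step is to show that the weighted Gram matrix of the $2K$ features is well conditioned. For features of norm at most $L$ whose second-moment matrix is at least $\kappa I$, this has to hold at sample sizes as small as order $(L^2/\kappa)\log(K/\delta)$. Direct entrywise or covering arguments lose a power of the dimension, so the source paper cites a general theorem on sums of random matrices.

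That generality is unnecessary here, because only a lower bound is needed and every summand has rank one. For a symmetric matrix $A$ and a vector $x$, the function $F(s)=\operatorname{tr}e^{-A-sxx^\top}$ satisfies

$$F''(s)\le -\|x\|^2F'(s).$$

This inequality takes a few lines to prove, and it replaces the general theorem.

This note contributes the following:

1. We prove covariance stability from the derivative of the matrix exponential and the scalar Hölder inequality (Lemma 5 and Proposition 3).
2. We shorten the remaining argument. One Pythagorean identity gives all the risk comparisons, and one exponential moment controls label noise and approximation error together.
3. We obtain a weaker sample-size condition and, after a change of coordinates, an error bound smaller by a factor of at least $2K$ (Corollary 4).

## 2 RELATED WORK

**Random-design ridge regression.** It is standard to combine the normal equation with a covariance bound and a score bound (Hsu et al., 2014). We keep this outline, along with the source paper's deterministic treatment of imputation and shrinkage. Mourtada & Rosasco (2022) avoid matrix concentration through exchangeability. Their bound holds in expectation for a well-specified model with a positive penalty, so it does not give the certificate.

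**Lower tails of Gram matrices.** Tracking a trace exponential one summand at a time is the method of Ahlswede & Winter (2002), and we use their iteration. They and Oliveira (2010) justify each step by the Golden–Thompson inequality, while Tropp (2012) uses the concavity theorem of Lieb (1973). Recent treatments still use these tools (Tropp, 2026; Ivanov, 2026). Mackey et al. (2014) avoid both by developing matrix exchangeable pairs. The PAC-Bayesian bound of Oliveira (2016) also avoids them, but under the present assumptions it asks for order $KL^2/\kappa$ observations.

**Trace exponentials.** The statement of Lemma 5 is known: it is the rank-one case of the inequality of Golden (1965) and Thompson (1965). The differential inequality in its proof is a special case of the Hessian bound of Nesterov (2007); see also Carmon et al. (2019, Lemma 2). Integrating a bound of one derivative by another is familiar from self-concordant analysis (Bach, 2010). Our observation is that, in a rank-one direction, the Hessian bound can be integrated directly and supplies the whole Ahlswede–Winter step. We do not know an earlier source for this shortcut.

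## 3 METHODOLOGY

The model and estimator in this section are those of the source paper.

### 3.1 Teacher and Readout Features

Let $(X,Y)\sim P$ and $m(x)=\mathbb E[Y\mid X=x]$. The risk of a predictor $\tilde m$ is $\mathcal R(\tilde m)=\|\tilde m-m\|_{L^2}^2$, where $L^2=L^2(P_X)$. An unsubscripted norm is Euclidean. The teacher $\hat f=\sum_{k=1}^K\pi_k\mu_k$ is fixed, with gate probabilities $\pi_k$ and expert outputs $\mu_k$, and its residual is $g=m-\hat f$. For a fixed positive diagonal matrix $D$, put

$$\phi=(\pi_1,\dots,\pi_{K-1},\pi_1\mu_1,\dots,\pi_K\mu_K)^\top,\qquad Z=D^{-1}\phi(X),$$

$$\psi=(1,Z^\top)^\top\in\mathbb R^{2K},\qquad \Sigma=\mathbb E[\psi\psi^\top].$$

Let $\mathcal H_\phi$ be the span of the coordinates of $\psi$. It contains $\mathcal H_{\rm sc}=\operatorname{span}\{1,\hat f\}$, because $\hat f$ is the sum of the last $K$ coordinates of $\phi$. Write $\Pi_\phi$ and $\Pi_{\rm sc}$ for the orthogonal projections onto these spaces, and define $\theta^\star$ by $\Pi_\phi g=\psi^\top\theta^\star$. With $m_\phi=\hat f+\Pi_\phi g$ and $m_{\rm sc}=\hat f+\Pi_{\rm sc}g$, set

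$$\mathcal A_\phi=\mathcal R(m_\phi),\qquad \Delta_\phi=\mathcal R(\hat f)-\mathcal A_\phi,\qquad G_{\phi|\rm sc}=\mathcal R(m_{\rm sc})-\mathcal A_\phi .$$

The observable residual is $R=Y-\hat f(X)$. With $h(Z)=\mathbb E[R\mid Z]$, its noise is $\zeta=R-h(Z)$ and its approximation error is $U=h(Z)-\psi^\top\theta^\star$.

### 3.2 Weighted Ridge Correction

There are $n=n_s+n_u$ independent observations. Rows $t\le n_s$ are labeled draws from $P$, and the remaining rows are unlabeled draws from $P_X$. A subscript $t$ denotes evaluation on row $t$.

Fix $w_u\in[0,1]$ and let $W=n_s+w_un_u$. Give labeled rows weight $a_t=1/W$ and unlabeled rows weight $a_t=w_u/W$. These weights sum to one. The effective sample size, unlabeled mass, and Gram matrix are

$$N_w=\frac1{\sum_ta_t^2}=\frac{W^2}{n_s+w_u^2n_u},\qquad \tau_u=\frac{w_un_u}{W},\qquad \widehat\Sigma_w=\sum_ta_t\psi_t\psi_t^\top .$$

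The target $\hat r_t$ is $R_t$ on a labeled row. On an unlabeled row it is $\widehat h_{\rm nn}(Z_t)$, an inverse-distance average of the residuals at the nearest labeled points. For $\lambda\ge0$ and $\mathsf P=\operatorname{diag}(0,1,\dots,1)$, the estimator is

$$\widehat\theta\in\arg\min_\theta\Big\{\sum_ta_t(\hat r_t-\psi_t^\top\theta)^2+\lambda\theta^\top\mathsf P\theta\Big\},\qquad \widehat m_{\rm ATF}=\hat f+\psi^\top\widehat\theta. \tag{1}$$

For $r\ge0$, let $\mathcal E_{\rm imp}(r)$ be the event

$$\sum_{t>n_s}\{\widehat h_{\rm nn}(Z_t)-h(Z_t)\}^2\le n_ur^2 .$$

*Remark 1 (Role of the imputer).* The source certificate depends on the imputer only through $\mathcal E_{\rm imp}(r)$, and the same is true here. In particular, the imputed values may depend on the labeled rows in any way. When $n_u=0$, the event always holds and $\tau_u=0$.

## 4 THEORETICAL ANALYSIS

The two assumptions and the numbering of the first three results match the source paper. All proofs are in Appendix A.

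**Assumption 1 (Bounded, nondegenerate features).** We have $g\in L^2$, $\|\psi\|\le L$ almost surely, and $\Sigma\succeq\kappa I$ with $\kappa>0$.

**Theorem 1 (Population gains).** *Under Assumption 1,*

$$\mathcal A_\phi=\|g-\Pi_\phi g\|_{L^2}^2,\qquad \Delta_\phi=\|\Pi_\phi g\|_{L^2}^2,\qquad G_{\phi|\rm sc}=\|\Pi_{\mathcal H_\phi\cap\mathcal H_{\rm sc}^\perp}\,g\|_{L^2}^2 .$$

The main theorem bounds how much of these gains is lost to estimation.

**Assumption 2 (Noise and approximation error).** Almost surely, $|U|\le B_\star$ and $\mathbb E[e^{s\zeta}\mid Z]\le e^{s^2\sigma_\zeta^2/2}$ for all real $s$.

**Theorem 2 (Finite-sample certificate).** *Let Assumptions 1 and 2 hold. For $\delta\in(0,1)$ and $r\ge0$, put*

$$\ell=\log\frac{8K}{\delta},\qquad \nu=\frac{B_\star^2}{N_w}+\frac{\sigma_\zeta^2n_s}{W^2},$$

$$Q=4KL^2\nu\ell+L^2\tau_u^2r^2+\lambda^2\|\mathsf P\theta^\star\|^2,\qquad \varepsilon_{\rm stat}=\frac{12L^2}{\kappa^2}\,Q .$$

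*Consider the inequalities*

$$\begin{aligned}
\mathcal R(\widehat m_{\rm ATF})&\le\mathcal A_\phi+\varepsilon_{\rm stat},\\
\mathcal R(\hat f)-\mathcal R(\widehat m_{\rm ATF})&\ge\Delta_\phi-\varepsilon_{\rm stat},\\
\mathcal R(m_{\rm sc})-\mathcal R(\widehat m_{\rm ATF})&\ge G_{\phi|\rm sc}-\varepsilon_{\rm stat}.
\end{aligned}\tag{2}$$

*(a) Outside an event of probability at most $\delta/2$, they hold whenever $\lambda_{\min}(\widehat\Sigma_w)\ge\kappa/2$ and $\mathcal E_{\rm imp}(r)$ occurs.*

*(b) If $N_w\ge8L^2\ell/\kappa$, they hold with probability at least $1-\delta-\mathbb P(\mathcal E_{\rm imp}(r)^c)$.*

*Remark 2 (Full strength).* Part (a) is the form in the source paper's main text, and part (b) is the form in its Appendix A.5. In our notation, the error term there is

$$C\frac{L^2}{\kappa^2}\Big[2KL^2\nu\log\frac{16K}{\delta}+L^2\tau_u^2r^2+\lambda^2\|\mathsf P\theta^\star\|^2\Big]$$

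with an unspecified universal constant $C$. Theorem 2 gives it with $C=24$. The source paper also requires both

$$W\ge c\,\frac{L^2}{\kappa}\log\frac{16K}{\delta}\qquad\text{and}\qquad N_w\ge c\,\frac{L^2\|\Sigma\|_{\rm op}}{\kappa^2}\log\frac{16K}{\delta},$$

with $c=16$ in its proof. Since $N_w\ge W$ and $\|\Sigma\|_{\rm op}\ge\kappa$, either condition alone implies the hypothesis of (b), already with $c=8$.

The next result takes us from (a) to (b).

**Proposition 3 (Covariance stability).** *Under Assumption 1,*

$$\mathbb P\{\lambda_{\min}(\widehat\Sigma_w)<\kappa/2\}\le2K\exp\Big(-\frac{\kappa N_w}{8L^2}\Big).$$

Running the same proof in whitened coordinates, as in Hsu et al. (2014), improves the error term.

**Corollary 4 (Whitened certificate).** *Theorem 2(b) remains true with $\varepsilon_{\rm stat}$ replaced by $12Q/\kappa$, which is smaller by the factor $L^2/\kappa\ge2K$.*

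## 5 COMPARISON OF PROOFS

Table 1 lists what each route needs in order to prove covariance stability from first principles at the required sample size.

Table 1: **Ingredients of the covariance step**, apart from the final use of Markov's inequality.

| Route | Ingredients |
|---|---|
| Source paper, through Tropp (2012) | Lieb's concavity theorem, subadditivity of matrix cumulants, a matrix Bernstein moment bound, a variance computation, Weyl's inequality |
| Ahlswede–Winter, with Dyson's proof of Golden–Thompson (Forrester & Thompson, 2014) | An extremal argument over matrix words, a dyadic trace-power inequality, the Lie product limit, iteration |
| Ahlswede–Winter, with the pinching proof (Sutter et al., 2017) | Tensor powers, the pinching inequality, operator monotonicity of the logarithm, a limit, iteration |
| Mackey et al. (2014) | A matrix Stein pair and its conditional variance, the generalized Klein inequality, a mean value trace inequality, a differential inequality |
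| This note | One derivative formula, scalar Hölder, integration of $q'\ge-L^2q$, iteration |

The short convexity argument of Rivin (2010) is not a substitute. It bounds $\operatorname{tr}e^{A+B}$ by a product of two traces, which would cost a dimension factor for each observation.

Outside the covariance step, identity (3) below replaces the source paper's Lemmas 5 and 6, and one line replaces its Lemma 11. Its two score vectors, each with a separate concentration argument, become one.

## 6 DISCUSSION AND CONCLUSION

The ATF-kNN certificate follows from Pythagoras' theorem, the normal equation, and two exponential moment calculations. The main saving comes from using the rank of each covariance update, which removes the one deep ingredient of the original proof. The weaker sample-size condition and Corollary 4 are by-products, and general matrix concentration methods could also produce them. The source paper's separate estimates of $\mathbb P(\mathcal E_{\rm imp}(r)^c)$ under smoothness assumptions can be substituted into Theorem 2 unchanged.

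## REFERENCES

R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Transactions on Information Theory*, 48(3):569–579, 2002.

Anonymous. Label-efficient residual correction for mixture-of-experts via their routed readouts. Under review at ICLR, 2027.

F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4:384–414, 2010.

Y. Carmon, J. C. Duchi, A. Sidford, and K. Tian. A rank-1 sketch for matrix multiplicative weights. arXiv:1903.02675, 2019.

P. J. Forrester and C. J. Thompson. The Golden–Thompson inequality: Historical aspects and random matrix applications. *Journal of Mathematical Physics*, 55:023503, 2014.

S. Golden. Lower bounds for the Helmholtz function. *Physical Review*, 137:B1127–B1128, 1965.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

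D. Hsu, S. M. Kakade, and T. Zhang. Random design analysis of ridge regression. *Foundations of Computational Mathematics*, 14(3):569–600, 2014.

G. Ivanov. Greedy sparsifications of sums of positive semidefinite matrices. arXiv:2604.06439, 2026.

E. H. Lieb. Convex trace functions and the Wigner–Yanase–Dyson conjecture. *Advances in Mathematics*, 11:267–288, 1973.

L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell, and J. A. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. *The Annals of Probability*, 42(3):906–945, 2014.

J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

Y. Nesterov. Smoothing technique and its applications in semidefinite optimization. *Mathematical Programming*, 110(2):245–259, 2007.

R. I. Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson. *Electronic Communications in Probability*, 15:203–212, 2010.

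R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, 166:1175–1194, 2016.

I. Rivin. Golden–Thompson from Davis. arXiv:1010.2193, 2010.

D. Sutter, M. Berta, and M. Tomamichel. Multivariate trace inequalities. *Communications in Mathematical Physics*, 352:37–58, 2017.

C. J. Thompson. Inequality with applications in statistical mechanics. *Journal of Mathematical Physics*, 6:1812–1813, 1965.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434, 2012.

J. A. Tropp. Applied random matrix theory. arXiv:2604.27119, 2026.

# APPENDIX

## A PROOFS

### A.1 Projection Geometry

*Proof of Theorem 1.* For every $f\in\mathcal H_\phi$, Pythagoras' theorem gives

$$\mathcal R(\hat f+f)=\|g-\Pi_\phi g\|_{L^2}^2+\|f-\Pi_\phi g\|_{L^2}^2. \tag{3}$$

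Take $f=\Pi_\phi g$, $f=0$, and $f=\Pi_{\rm sc}g$ in turn. In the last case, $\Pi_\phi-\Pi_{\rm sc}$ is the projection onto $\mathcal H_\phi\cap\mathcal H_{\rm sc}^\perp$ because the spaces are nested. □

### A.2 Rank-One Covariance Updates

For $b\ge0$, define

$$\gamma(b)=\int_0^be^{-L^2s}\,ds\ \ge\ b-\frac{L^2b^2}{2}.$$

**Lemma 5 (One update).** *If $A$ is a real symmetric matrix, $\|x\|\le L$, and $b\ge0$, then*

$$\operatorname{tr}e^{-A-bxx^\top}\le\operatorname{tr}e^{-A}-\gamma(b)\,x^\top e^{-A}x .$$

*Proof.* Put $M_s=A+sxx^\top$ and $q(s)=x^\top e^{-M_s}x\ge0$. We use Duhamel's formula

$$\frac d{ds}e^{-M_s}=-\int_0^1e^{-uM_s}xx^\top e^{-(1-u)M_s}\,du. \tag{4}$$

To check it, integrate the $u$-derivative of $e^{-uM_{s'}}e^{-(1-u)M_s}$ over $[0,1]$, divide by $s'-s$, and let $s'\to s$.

In an orthonormal eigenbasis of $M_s$ with eigenvalues $\beta_i$, Hölder's inequality gives, for $0<u<1$,

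$$0\le x^\top e^{-uM_s}x=\sum_ix_i^2e^{-u\beta_i}\le\|x\|^{2(1-u)}q(s)^u .$$

Multiply (4) by $x^\top$ on the left and $x$ on the right, and apply this bound at $u$ and at $1-u$:

$$-q'(s)=\int_0^1\big(x^\top e^{-uM_s}x\big)\big(x^\top e^{-(1-u)M_s}x\big)\,du\le L^2q(s).$$

Hence $q(s)\ge e^{-L^2s}q(0)$ for $s\ge0$. Taking the trace in (4) now gives

$$\frac d{ds}\operatorname{tr}e^{-M_s}=-q(s)\le-e^{-L^2s}q(0).$$

Integrate over $[0,b]$. □

*Proof of Proposition 3.* Let $\eta=N_w/(2L^2)$ and $A_t=\eta\sum_{i\le t}a_i\psi_i\psi_i^\top$, so that $A_0=0$ and $A_n=\eta\widehat\Sigma_w$. Since $\psi_t$ is independent of $A_{t-1}$,

$$\mathbb E\big[\psi_t^\top e^{-A_{t-1}}\psi_t\mid A_{t-1}\big]=\operatorname{tr}(\Sigma e^{-A_{t-1}})\ge\kappa\operatorname{tr}e^{-A_{t-1}}.$$

Lemma 5 and $1-y\le e^{-y}$ therefore give

$$\mathbb E\operatorname{tr}e^{-A_t}\le e^{-\kappa\gamma(\eta a_t)}\,\mathbb E\operatorname{tr}e^{-A_{t-1}}.$$

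Moreover, $\sum_t\gamma(\eta a_t)\ge\eta-L^2\eta^2/(2N_w)=3\eta/4$. Iterating from $\operatorname{tr}e^{-A_0}=2K$ yields $\mathbb E\operatorname{tr}e^{-A_n}\le2Ke^{-3\kappa\eta/4}$.

If $\lambda_{\min}(\widehat\Sigma_w)<\kappa/2$, then $\operatorname{tr}e^{-A_n}>e^{-\kappa\eta/2}$. By Markov's inequality, this has probability at most $2Ke^{-\kappa\eta/4}$, which is the claimed bound. □

### A.3 Weighted Ridge Perturbation

*Proof of Theorem 2.*

**Step 1: Bound the score.** Set $\zeta_t=0$ on unlabeled rows and define

$$V=\sum_ta_t(U_t+\zeta_t)\psi_t .$$

Its summands are independent. The tower property gives $\mathbb E[h(Z)\psi]=\mathbb E[R\psi]=\mathbb E[g(X)\psi]=\Sigma\theta^\star$, so $\mathbb E[U\psi]=0$.

By convexity, a centered variable $T$ with $|T|\le M$ satisfies $\mathbb Ee^{T}\le\cosh M\le e^{M^2/2}$ (Hoeffding, 1963). Fix a coordinate $k$ and a real $s$. Integrate out $\zeta_t$ given $Z_t$ using Assumption 2, and then apply this bound to $T=sa_tU_t\psi_{t,k}$:

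$$\mathbb E\,e^{sa_t(U_t+\zeta_t)\psi_{t,k}}\le\exp\Big\{\tfrac12s^2a_t^2L^2\big(B_\star^2+\sigma_\zeta^2\mathbf 1_{\{t\le n_s\}}\big)\Big\}.$$

Multiplying over $t$ gives $\mathbb Ee^{sV_k}\le e^{s^2L^2\nu/2}$.

If $\nu=0$, then $V=0$ almost surely. Otherwise, Markov's inequality with $s=\pm\sqrt{2\ell/(L^2\nu)}$ gives $\mathbb P\{V_k^2>2L^2\nu\ell\}\le2e^{-\ell}$. There are $2K$ coordinates, so outside an event of probability at most $4Ke^{-\ell}=\delta/2$,

$$\|V\|^2\le4KL^2\nu\ell. \tag{5}$$

**Step 2: Solve the normal equation.** Put $v=\widehat\theta-\theta^\star$. The first-order condition for (1) reads

$$(\widehat\Sigma_w+\lambda\mathsf P)v=V+J-\lambda\mathsf P\theta^\star,\qquad J=\sum_{t>n_s}a_t\{\widehat h_{\rm nn}(Z_t)-h(Z_t)\}\psi_t. \tag{6}$$

On $\mathcal E_{\rm imp}(r)$, the triangle and Cauchy–Schwarz inequalities give $\|J\|\le L\tau_ur$. Together with (5), this gives $\|V+J-\lambda\mathsf P\theta^\star\|^2\le3Q$.

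If also $\lambda_{\min}(\widehat\Sigma_w)\ge\kappa/2$, then $\widehat\Sigma_w+\lambda\mathsf P\succeq(\kappa/2)I$, so $\|v\|^2\le12Q/\kappa^2$. By (3),

$$\mathcal R(\widehat m_{\rm ATF})-\mathcal A_\phi=v^\top\Sigma v\le L^2\|v\|^2\le\varepsilon_{\rm stat}.$$

This is the first inequality in (2). Subtracting it from $\mathcal R(\hat f)=\mathcal A_\phi+\Delta_\phi$ and from $\mathcal R(m_{\rm sc})=\mathcal A_\phi+G_{\phi|\rm sc}$ gives the other two, which proves (a).

Under the hypothesis of (b), Proposition 3 bounds the probability of covariance failure by $2Ke^{-\ell}=\delta/4$. A union bound proves (b). □

*Proof of Corollary 4.* The vector $\psi'=\Sigma^{-1/2}\psi$ is a function of $Z$ with

$$\|\psi'\|\le L/\sqrt\kappa,\qquad \mathbb E[\psi'\psi'^\top]=I,\qquad \mathbb E[U\psi']=0 .$$

The proof of Proposition 3 and Step 1 use no other properties of the features, so they apply to $\psi'$ with $(L/\sqrt\kappa,1)$ in place of $(L,\kappa)$. Thus, with probability at least $1-3\delta/4$,

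$$\Sigma^{-1/2}\widehat\Sigma_w\Sigma^{-1/2}\succeq I/2\qquad\text{and}\qquad\|\Sigma^{-1/2}V\|^2\le4KL^2\nu\ell/\kappa .$$

Multiply (6) by $\Sigma^{-1/2}$ and regard it as an equation for $\Sigma^{1/2}v$. Its coefficient matrix is at least $I/2$. On $\mathcal E_{\rm imp}(r)$, its right-hand side has squared norm at most $3Q/\kappa$. Hence $v^\top\Sigma v\le12Q/\kappa$, and (2) follows as before with this error term. Finally, $2K\kappa\le\operatorname{tr}\Sigma\le L^2$. □
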